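\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{On explosion and stability for equations joining the normal parabolic equation to the Helmholtz system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear term of the periodic 3D Helmholtz system (the Navier--Stokes system written for the vorticity) has a part normal to the spheres of the phase space and a part tangent to them. We multiply the tangential part by a number $\theta$, so that $\theta=0$ gives Fursikov's normal parabolic equation and $\theta=1$ gives the Helmholtz system. We prove that for every $0\le\theta<1$ some trigonometric polynomials generate solutions that explode in finite time. If the spheres are those of a Gevrey norm, then for every $\theta>1$ and every $\theta<0$ all solutions are global and decay exponentially, so the Helmholtz system lies exactly at a transition point. For the spheres of $L_2$ we prove the same when $\theta\ge2$ or $\theta<0$, and we prove global regularity of axisymmetric flows with swirl and Schwartz data in $\R^3$ for every $\theta>1$. The case $\theta=1$ with general data is not decided.
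\end{abstract}

\section{Introduction}

The subject of this paper is the formation of singularities in equations close to the 3D Helmholtz system
\begin{equation}\label{helm}
\partial_t\omega-\Delta\omega+B(\omega)=0,\qquad
B(\omega)=(v,\nabla)\omega-(\omega,\nabla)v,\quad v=\curl^{-1}\omega,
\end{equation}
on the torus $\T^3=(\R/2\pi\mathbb Z)^3$. Fursikov \cite{F} proposed to write $B=B_n+B_\tau$, where $B_n(\omega)$ is collinear with $\omega$ and $B_\tau(\omega)$ is orthogonal to $\omega$ in $L_2$. Discarding $B_\tau$, one obtains the normal parabolic equation (NPE). It can be solved explicitly, and some of its solutions explode \cite{F}. Its stabilization by a starting control was achieved by Fursikov and Shatina \cite{FSh} and refined by Fursikov and Osipova \cite{FO}.

The reason given in \cite[Section 2.3]{FO} for discarding $B_\tau$ is that this term does not enter the balance of $\|\omega\|_{L_2}$, so that $B_n$ should be the source of singularities. This suggests the following question: \emph{how much of the tangential term must be put back before the explosions disappear?} In other words, for which $\theta\in\R$ does the system
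\begin{equation}\label{main}
\partial_t\omega-\Delta\omega+B_n(\omega)+\theta B_\tau(\omega)=0,\qquad \omega|_{t=0}=\omega_0,
\end{equation}
have exploding solutions? All these systems have the same enstrophy balance as \eqref{helm}. The nonlinear term of \eqref{main} differs from $B(\omega)$ by at most $|1-\theta|\,\|B(\omega)\|_{L_2}$ in $L_2$.

We show that no proper fraction of $B_\tau$ is enough. For every $0<\theta<1$ the initial velocity
\begin{equation}\label{datum}
v_0=\lambda\,(\sin x_1\cos x_2,\ -\cos x_1\sin x_2,\ \sin x_1)
\end{equation}
with $\lambda\ge\lambda_0(\theta)$ generates an exploding solution (Theorem \ref{th_expl}). This explosion is not inherited from the NPE: for $\theta=0$, as well as for $\theta=1$, the solution with datum \eqref{datum} is global and decays, whatever $\lambda$ is.

On the other side of $\theta=1$ the picture changes. For $\theta\ge2$, and also for $\theta<0$, all solutions are global and decay exponentially (Theorem \ref{th_stab}). For axisymmetric flows with swirl in $\R^3$ and Schwartz data, global regularity holds for every $\theta>1$ (Theorem \ref{th_axi}).

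The splitting $B=B_n+B_\tau$ makes sense in other Hilbert phase spaces, and we treat Sobolev and Gevrey spaces at once. The explosion theorem holds in all of them. In the Sobolev space of order $m\ge0$ the condition $\theta\ge2$ becomes $\theta\ge1+1/(2m+1)$. In the Gevrey spaces no gap remains: \emph{for $\theta\ne1$ exploding solutions exist if and only if $0\le\theta<1$} (Corollary \ref{cor}).

Two limitations should be stated. For general data we decide neither the case $\theta=1$ nor, in Sobolev spaces, the interval $1<\theta<1+1/(2m+1)$. Also, for $\theta\neq1$ the usual identity for the kinetic energy is lost, and this energy tends to infinity on our exploding solutions, as it does for the NPE.

Blow-up is known for several models of the Navier--Stokes system. Tao's averaged equation \cite{T} keeps the energy identity, and Miller's equation for the strain \cite{M} keeps the enstrophy balance. These models change the nonlinear term substantially. The closest results known to us concern families in which the convection term carries a weight. For the one-dimensional inviscid family of Okamoto, Sakajo and Wunsch \cite{OSW}, Chen \cite{C} proved that data near a steady state blow up when the weight is slightly below $1$ and give global solutions when it is slightly above $1$. For a family of axisymmetric models containing the Navier--Stokes system at weight $1$, Hou, Liu and Wang \cite{HLW} proved global regularity for weights in $(20/19,2)$. For the family \eqref{main} our results reach the viscous three-dimensional system from both sides.

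The mechanism of explosion is as follows. For flows independent of $x_3$ the component $v_3$ is transported by the horizontal velocity, a classical observation (see \cite{DM}). For \eqref{datum} the horizontal velocity is a cellular flow of amplitude $A(t)$. When $A$ is large, a scalar in such a flow has boundary layers along the separatrices \cite{Ch,FP}. Using a barrier, we show that these layers persist and force the second derivatives of $v_3/A$ to be large on time average, however $A(t)$ varies. For $0<\theta<1$ large second derivatives make $A$ grow, and this feedback leads to explosion.

Section 2 contains the definitions and the local theory of \eqref{main}. Explosion is proved in Section 3, and the results on global regularity in Section 4.

\section{Helmholtz system with a weighted tangential term}

\subsection{Phase spaces and equations}

As in \cite{FO}, $V^s$ denotes the space of real divergence-free vector fields on $\T^3$ with zero mean and finite norm $\|z\|_s=(\sum_{k\ne0}|k|^{2s}|\hat z(k)|^2)^{1/2}$. The operator $\curl:V^{s+1}\to V^s$ is an isometry. Fix a weight
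\begin{equation}\label{rho}
\rho(r)=r^m\e^{\sigma\sqrt r},\qquad m\ge0,\quad\sigma\ge0,
\end{equation}
and put
\[
\|z\|_{\rho,s}^2=\sum_{k\ne0}\rho(|k|)^2|k|^{2s}|\hat z(k)|^2,\qquad \|z\|_\rho=\|z\|_{\rho,0}.
\]
The phase space is $V_\rho=\{z\in V^0:\|z\|_\rho<\infty\}$, with scalar product $(\cdot,\cdot)_\rho$. It is the Sobolev space $V^m$ if $\sigma=0$ and a Gevrey space if $\sigma>0$. The setting of \cite{F,FSh,FO} is $m=\sigma=0$.

Let $\Pi_\omega$ be the orthogonal projection of $V_\rho$ onto $\R\omega$. We define
\[
\Phi(\omega)=-\frac{(B(\omega),\omega)_\rho}{\|\omega\|_\rho^2},\qquad
B_n(\omega)=\Pi_\omega B(\omega)=-\Phi(\omega)\omega,\qquad B_\tau=B-B_n,
\]
with $\Phi(0)=0$. System \eqref{main} then reads
\begin{equation}\label{vort}
\partial_t\omega-\Delta\omega+\theta B(\omega)=(1-\theta)\Phi(\omega)\omega ,
\end{equation}
or, in terms of the velocity,
\begin{equation}\label{vel}
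\partial_tv-\Delta v+\theta(v,\nabla)v+\nabla p=(1-\theta)\Phi(\omega)v,\qquad \operatorname{div}v=0 .
\end{equation}

\subsection{Unique solvability}

By a solution on $[0,t_*]$ we mean a function $\omega\in C([0,t_*];V_\rho)$ that is continuous in $\|\cdot\|_{\rho,3/2}$ for $t>0$, has finite norm
\[
[\omega]=\sup_{0<t\le t_*}\big(\|\omega(t)\|_\rho+t^{3/4}\|\omega(t)\|_{\rho,3/2}\big),
\]
and satisfies the Duhamel form of \eqref{main}.

\begin{lemma}\label{l_loc}
For every $\theta\in\R$ and $\omega_0\in V_\rho$ problem \eqref{main} has a unique solution on a maximal interval $[0,T)$. If $T<\infty$, then $\|\omega(t)\|_\rho\to\infty$ as $t\to T$. The function $\Phi(\omega(t))$ is continuous on $(0,T)$ and integrable near $0$. If $\|\omega_0\|_\rho$ is small enough, then $T>1$ and
\begin{equation}\label{small}
\int_0^1|\Phi(\omega(t))|\,dt\le C\|\omega_0\|_\rho .
\end{equation}
\end{lemma}

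\begin{proof}
Put $B(\omega,\omega')=\curl(\omega\times\curl^{-1}\omega')$, so that $B(\omega)=B(\omega,\omega)$. The embeddings $H^{1/4}\subset L_{12/5}$ and $H^{5/4}\subset L_{12}$ give $\|\nabla(fg)\|_{L_2}\le C\|f\|_{5/4}\|g\|_{5/4}$. Apply this to the scalar functions with Fourier coefficients $\rho(|k|)|\hat\omega(k)|$ and $\rho(|k|)|\hat\omega'(k)|/|k|$. Since $\rho(|k+l|)\le2^m\rho(|k|)\rho(|l|)$ for $k,l\neq0$, we get
\begin{equation}\label{bil}
\|B(\omega,\omega')\|_\rho\le C\|\omega\|_{\rho,5/4}\|\omega'\|_{\rho,1/4}.
\end{equation}
By interpolation $\|B(\omega)\|_\rho\le C\|\omega\|_\rho\|\omega\|_{\rho,3/2}$, and hence $|\Phi(\omega)|\le C\|\omega\|_{\rho,3/2}$. Moreover, $\|\omega\|_\rho\|\Pi_\omega-\Pi_{\omega'}\|\le4\|\omega-\omega'\|_\rho$. Therefore
\[
\|B_n(\omega)-B_n(\omega')\|_\rho\le\|B(\omega)-B(\omega')\|_\rho+C\|\omega\|_{\rho,3/2}\|\omega-\omega'\|_\rho .
\]
Together with \eqref{bil} this shows that $F=B_n+\theta B_\tau$ satisfies
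\[
\|F(\omega(t))-F(\omega'(t))\|_\rho\le Ct^{-3/4}([\omega]+[\omega'])\,[\omega-\omega'] .
\]
As $\|\e^{t\Delta}z\|_{\rho,3/2}\le Ct^{-3/4}\|z\|_\rho$, the Duhamel term has Lipschitz constant $Ct_*^{1/4}R$ on the ball $[\omega]\le R$. The contraction principle gives a solution with $t_*=c\|\omega_0\|_\rho^{-4}$ and $[\omega]\le C\|\omega_0\|_\rho$, and the same estimate gives uniqueness. The remaining assertions follow from these two bounds and the bound for $\Phi$.
\end{proof}

The following terms are adapted from \cite{F,FO}.

\begin{definition}
The set of explosions $M_+(\theta)$ consists of those $\omega_0\in V_\rho$ for which $T<\infty$. The set of stability $M_-(\theta)$ consists of those for which $T=\infty$ and $\sup_{t\ge0}\e^t\|\omega(t)\|_\rho<\infty$.
\end{definition}

A solution that vanishes at some instant stays zero afterwards, and its datum lies in $M_-(\theta)$. So we assume below that $\omega(t)\ne0$ on $[0,T)$.

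\subsection{Reduction to the Navier--Stokes system with a variable coefficient}

We use the substitution that underlies the explicit formula for the NPE \cite{F}. Put
\begin{equation}\label{adef}
a(t)=\exp\Big((1-\theta)\int_0^t\Phi(\omega(s))\,ds\Big),\qquad w=\frac va,\qquad \xi=\frac\omega a .
\end{equation}
Then, with a new pressure,
\begin{equation}\label{red}
\partial_tw-\Delta w+\theta a(t)(w,\nabla)w+\nabla p=0,\qquad
\partial_t\xi-\Delta\xi+\theta a(t)B(\xi)=0 .
\end{equation}
The next lemma is the Foias--Temam estimate \cite{FT} for this system.

\begin{lemma}\label{l_an}
Suppose that $a(t)+\|\xi(t)\|_0\le M$ on $[0,T')$, where $T'\le T$. Then for each $t_0>0$ there is $\delta>0$ such that $\sum_k\e^{2\delta|k|}|\hat\xi(t,k)|^2$ is bounded on $[t_0,T')$.
\end{lemma}

\begin{proof}
Regard $a$ as given. Solve the second equation in \eqref{red} on $[t_1,t_1+\delta]$ by the contraction argument above, with $\rho$ replaced by $\e^{(t-t_1)|k|}$. This weight is submultiplicative, so \eqref{bil} holds for it. Also $|k|^j\e^{-s(|k|^2-|k|)}\le Cs^{-j/2}$ for $0<s\le1$ and $j=0,3/2$. Hence for $\delta\le\min(t_0,1,c(M,\theta))$ we get a solution whose weighted norm is at most $CM$. By uniqueness in the unweighted class it equals $\xi$. It remains to take $t_1=t-\delta$.
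\end{proof}

In particular, solutions are analytic in $x$ and continuously differentiable in $t$ for $t>0$. The same argument with polynomial weights shows that for smooth data they are smooth in $x$ up to $t=0$.

\subsection{Two identities}

Denote
\[
H=\|\omega\|_\rho,\qquad E=\|v\|_0,\qquad N=\frac{\|\omega\|_{\rho,1}^2}{\|\omega\|_\rho^2},\qquad N_0=\frac{\|v\|_1^2}{\|v\|_0^2}.
\]
Multiplying \eqref{vort} by $\omega$ in $V_\rho$ and \eqref{vel} by $v$ in $V^0$, we find
\begin{equation}\label{id}
(\ln H)'=\Phi-N,\qquad (\ln E)'=(1-\theta)\Phi-N_0 .
\end{equation}
Both $N$ and $N_0$ are weighted means of $|k|^2$. By Chebyshev's sum inequality such a mean does not decrease when the weights are multiplied by a nondecreasing function of $|k|$. Thus
\begin{equation}\label{cheb}
1\le N_0\le\frac{\|\omega\|_1^2}{\|\omega\|_0^2}\le N .
\end{equation}
Note also that $E\le H$.

\section{Explosion of solutions for $0\le\theta<1$}

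\subsection{Formulation of the result on explosion}

On $\T^2$ consider the cellular flow
\[
\psi=\sin x_1\sin x_2,\qquad b=(\partial_2\psi,-\partial_1\psi)=(\sin x_1\cos x_2,\,-\cos x_1\sin x_2).
\]
We have $(b,\nabla)\psi=0$ and $\Delta\psi=-2\psi$, and $(b,\nabla)b$ is a gradient. For a function $q$ on $\T^2$ we write $\langle b,q\rangle$ for the vector field $(b_1,b_2,q)$ on $\T^3$.

\begin{theorem}\label{th_expl}
Let $\rho$ be any weight \eqref{rho}. Let $q_0$ be a real analytic function on $\T^2$ with zero mean such that, for some $\kappa>0$,
\begin{equation}\label{q0}
q_0(x_1,x_2)-q_0(-x_1,x_2)\ge\kappa\sin x_1\qquad\text{for }0\le x_1\le\pi .
\end{equation}
There is a constant $C=C(\rho,q_0)$ with the following property. If $0<\theta<1$, $\lambda>0$ and
\[
T_*:=\frac{\e^{C/\theta}}{(1-\theta)\lambda^{1/8}}\le1,
\]
then $\omega_0=\lambda\curl\langle b,q_0\rangle$ belongs to $M_+(\theta)$, and $T\le T_*$. Moreover, $(v_1,v_2)=A(t)b$, where $A(t)\to\infty$ as $t\to T$.
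\end{theorem}

\begin{remark}\label{r_npe}\rm
For $\theta=0$ one has the formula of \cite{F},
\[
\omega(t)=\e^{t\Delta}\omega_0\Big(1-\int_0^t\Phi(\e^{s\Delta}\omega_0)\,ds\Big)^{-1}.
\]
It is valid for every $\rho$, since $\Phi$ is homogeneous of degree one. Let $q_1=\sin x_1$ and $q_2=(b,\nabla)q_1=\frac12\sin2x_1\cos x_2$. The operator $(b,\nabla)$ is skew-symmetric, so for $\omega=\curl\langle b,c_1q_1+c_2q_2\rangle$ we get
\[
(B(\omega),\omega)_\rho=c_1c_2\big(5\rho(\sqrt5)^2-\rho(1)^2\big)\|q_2\|_0^2 .
\]
Thus $\Phi>0$ when $c_1c_2<0$, and large positive multiples of such a field belong to $M_+(0)$, with $E\to\infty$. For the datum \eqref{datum} we have $\Phi(\e^{t\Delta}\omega_0)\equiv0$, so it belongs to $M_-(0)$.
\end{remark}

\subsection{The main preliminary result}

In this section $\|\cdot\|$ is the norm of $L_2(\T^2)$, and $X_s$ is the flow of $b$, which preserves area. Let $\mathcal F$ be the set of $f\in C^2(\T^2)$ that are odd in $x_1$ and satisfy
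\begin{equation}\label{barrier}
f(x_1,x_2)\ge\sin x_1\,|\sin x_2|\qquad\text{for }0\le x_1\le\pi .
\end{equation}
Such a function vanishes on the vertical sides of the cell $(0,\pi)^2$. The barrier has a corner along the horizontal sides, so $f$ can be small there only if its second derivatives are large. The flow carries points from the horizontal sides to the vertical ones, and this leads to the following estimate.

\begin{proposition}\label{p_kin}
There is an absolute constant $K_0\ge3$ such that, if $s\ge K\ge K_0$ and $f,g\in\mathcal F$ satisfy $\|\Delta f\|\le K$, $\|\Delta g\|\le K$, then
\[
\|g\circ X_s-f\|\ge K^{-6}.
\]
\end{proposition}

\begin{proof}
All constants in this proof are absolute.

\emph{1. A lower bound for $f$.} Since $\|\partial_2^2f\|\le K$, the set
\[
S=\Big\{x_1:\ \Big|x_1-\frac\pi2\Big|\le\frac18,\quad\int_0^{2\pi}|\partial_2^2f(x_1,x_2)|^2dx_2\le8K^2\Big\}
\]
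has measure at least $1/8$. Let $x_1\in S$, $x_2\in\R$ and $d=(6K)^{-2}$. By the Cauchy--Schwarz inequality,
\begin{multline*}
f(x_1,x_2+d)+f(x_1,x_2-d)-2f(x_1,x_2)\\
=\int_{-d}^d(d-|y|)\,\partial_2^2f(x_1,x_2+y)\,dy\le3Kd^{3/2}=\frac d2 .
\end{multline*}
We have $|\sin(x_2+d)|+|\sin(x_2-d)|\ge\sin2d$. So by \eqref{barrier} the sum of the first two terms is at least $\sin x_1\sin2d\ge d$. Consequently,
\begin{equation}\label{flow}
f(x_1,x_2)\ge d/4\qquad\text{for }x_1\in S .
\end{equation}

\emph{2. An upper bound for $g$.} The function $g$ has zero mean and vanishes for $x_1=0,\pi$. By the embedding $H^2(\T^2)\subset C^{1/2}(\T^2)$, for $h=c_0K^{-6}$ with a small $c_0$ we have
\begin{equation}\label{gup}
|g(x_1,x_2)|\le d/8\qquad\text{if }\operatorname{dist}(x_1,\{0,\pi\})\le8h .
\end{equation}

\emph{3. The orbits.} For $h\le\eta\le2h$ let $z_\eta=(\pi/2,\arcsin\eta)$, so that $\psi=\eta$ on the orbit $x(u)=X_uz_\eta$. For $|u|\le1$ we have $|x_1(u)-\pi/2|\le1$, hence $\sin x_1\ge1/2$ and $\sin x_2\le4h$. By continuity,
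\begin{equation}\label{orb}
0<x_2(u)\le8h,\qquad 1/4\le\dot x_1(u)\le1\qquad\text{for }|u|\le1 .
\end{equation}
Therefore the set $U_\eta=\{u:|u|\le1/2,\ x_1(u)\in S\}$ has measure at least $1/8$. The map $(\eta,u)\mapsto X_uz_\eta$ is injective for $|u|\le1$. It preserves area, because the modulus of its Jacobian is $|\nabla\psi\cdot\partial_\eta(X_uz_\eta)|=1$.

The rotation $R(x_1,x_2)=(\pi-x_2,x_1)$ preserves $\psi$ and so commutes with the flow. Between $z_\eta$ and $Rz_\eta$ the orbit satisfies $\dot x_1=(\sin^2x_1-\eta^2)^{1/2}$. The substitution $\cos x_1=-\sqrt{1-\eta^2}\cos y$ shows that the time of this passage is
\[
P(\eta)=\int_0^{\pi/2}\frac{dy}{(\sin^2y+\eta^2\cos^2y)^{1/2}} .
\]
Thus $X_{jP(\eta)+u}z_\eta=R^jX_uz_\eta$ for all integers $j$. Put $\ell=\ln(1/h)$. Since $\sin^2y+\eta^2\cos^2y\asymp y^2+\eta^2$, on $[h,2h]$ we have
\[
P(\eta)\asymp\ell,\qquad -P'(\eta)=\int_0^{\pi/2}\frac{\eta\cos^2y\,dy}{(\sin^2y+\eta^2\cos^2y)^{3/2}}\asymp\frac1h .
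\]

\emph{4. The orbits that arrive at a vertical side.} Let $Y$ be the set of $\eta\in[h,2h]$ such that $|s-jP(\eta)|\le1/2$ for some odd $j$. The derivative of $s/P(\eta)$ is comparable to $s/(h\ell^2)$. So this function maps $[h,2h]$ onto an interval of length $D\asymp s/\ell^2$, and $D\ge8$ if $K_0$ is large. This interval contains at least $D/4$ disjoint intervals of the form $|y-j|\le1/(2P(h))$ with $j$ odd. Their preimages lie in $Y$. Hence
\[
|Y|\ge c\,\frac D\ell\cdot\frac{h\ell^2}s\ge\frac{c'h}\ell .
\]
Let $\eta\in Y$, $u\in U_\eta$ and $x=X_uz_\eta$. Then $f(x)\ge d/4$ by \eqref{flow}. On the other hand, $X_sx=R^jX_{u'}z_\eta$ with $j$ odd and $|u'|\le1$. By \eqref{orb} this point is within $8h$ of a vertical side of the cell, and $|g(X_sx)|\le d/8$ by \eqref{gup}. The points $x$ in question fill a set of area at least $|Y|/8$. Therefore
\[
\|g\circ X_s-f\|\ge c\,d\,(h/\ell)^{1/2}\ge c'K^{-5}(\ln K)^{-1/2}\ge K^{-6}
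\]
if $K_0$ is large.
\end{proof}

\subsection{Proof of the explosion theorem: the first step}

We derive from Proposition \ref{p_kin} a lower bound for the second derivatives of a scalar in a fast cellular flow. It is essential that no upper bound is imposed on the amplitude $\alpha(t)$ or on its rate of change.

\begin{lemma}\label{l_layer}
Let $\alpha$ be continuous on $[0,T)$, and let $f$ be a solution, smooth in $x$, of
\begin{equation}\label{scal}
\partial_tf+\alpha(t)(b,\nabla)f=\Delta f+2f
\end{equation}
with $f(0)\in\mathcal F$. Let $K\ge K_0$, and suppose that $\alpha\ge K^8$ on a closed interval $I\subset[0,T)$ of length $|I|\ge3K^{-7}$. Then
\[
\int_I\|\Delta f(t)\|\,dt\ge\frac{K|I|}6 .
\]
\end{lemma}

\begin{proof}
Equation \eqref{scal} is invariant under $x_1\mapsto-x_1$, so $f$ remains odd in $x_1$. The function $\psi$ solves \eqref{scal} for every $\alpha$. Hence $f\pm\psi$ are solutions on $[0,\pi]\times\T^1$ that vanish on the boundary and are nonnegative at $t=0$. By the maximum principle, $f(t)\in\mathcal F$ for all $t$.

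At least half of $I$ can be covered by non-overlapping subintervals of length $3K^{-7}$. So it is enough to show that the integral over each of them is at least $K^{-6}$. This is clear if $\|\Delta f\|>K$ throughout the first or the last third of the subinterval. Otherwise choose $t_1$ in the first third and $t_2$ in the last one with $\|\Delta f(t_i)\|\le K$. Put $s(t)=\int_{t_1}^t\alpha$. Then $s(t_2)\ge K$ and
\[
\partial_t\big(f(t)\circ X_{s(t)}\big)=(\Delta f+2f)(t)\circ X_{s(t)} .
\]
Since $f$ has zero mean, $\|\Delta f+2f\|\le\|\Delta f\|$. By Proposition \ref{p_kin},
\[
\int_{t_1}^{t_2}\|\Delta f\|\,dt\ge\|f(t_2)\circ X_{s(t_2)}-f(t_1)\|\ge K^{-6}.\qedhere
\]
\end{proof}

\subsection{Proof of the explosion theorem: the second step}

Here the constants depend only on $\rho$ and $q_0$, unless stated otherwise. By uniqueness the solution does not depend on $x_3$. The first two components of $w$ satisfy the planar version of \eqref{red}, whose solution is $\lambda\e^{-2t}b$ for any coefficient $a(t)$. Hence
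\[
v=A(t)\langle b,q(t)\rangle,\qquad A(t)=\lambda\e^{-2t}a(t),
\]
where $q$ solves \eqref{scal} with $\alpha=\theta A$ and $q(0)=q_0$. The function
\[
f(t,x_1,x_2)=\kappa^{-1}\big(q(t,x_1,x_2)-q(t,-x_1,x_2)\big)
\]
solves the same equation, and $f(0)\in\mathcal F$ by \eqref{q0}.

Put $\zeta=\curl\langle b,q\rangle=(\partial_2q,-\partial_1q,2\psi)$ and $\gamma=(1-\theta)/\theta>0$. Then $H=A\|\zeta\|_\rho$, and \eqref{adef}, \eqref{id} give
\[
(\ln A)'=(1-\theta)\Phi-2,\qquad \Phi=(\ln A)'+(\ln\|\zeta\|_\rho)'+N .
\]
Eliminating $\Phi$ and integrating, we obtain
\begin{equation}\label{A}
A(t)=\lambda\e^{-2t/\theta}\Big(\frac{\|\zeta(t)\|_\rho}{\|\zeta(0)\|_\rho}\Big)^{\gamma}\exp\Big(\gamma\int_0^tN\,ds\Big).
\end{equation}
Let $t\le1$. We have $\|\zeta\|_\rho\ge2\|\psi\|_0$. The energy estimate for \eqref{scal} gives $\|\zeta\|_{-1}=\|\langle b,q\rangle\|_0\le C$. By \eqref{cheb} and interpolation,
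\[
N\ge\frac{\|\zeta\|_1^2}{\|\zeta\|_0^2}\ge\frac{\|\zeta\|_1}{\|\zeta\|_{-1}}\ge c_1\|\Delta f\| .
\]
Since $\gamma\le1/\theta$ and $\theta\ge\e^{-1/\theta}$, formula \eqref{A} implies
\begin{equation}\label{Lam}
\alpha(t)\ge\Lambda(t):=\lambda\e^{-C_1/\theta}\exp\Big(c_1\gamma\int_0^t\|\Delta f\|\,ds\Big)\qquad\text{for }t\le1,\ t<T .
\end{equation}
The function $\Lambda$ is nondecreasing.

Let $M=\max(K_0,\,48c_1^{-1}\ln2)$ and define, for $j\ge1$,
\[
K_j=2^{j-1}\Lambda(0)^{1/8},\qquad t_1=0,\qquad t_{j+1}=t_j+\frac M{(1-\theta)K_j}.
\]
The instants $t_j$ increase to $t_\infty=2M/((1-\theta)K_1)$. With $C=C_1/8+\ln(2M)$ in the theorem, we have $t_\infty\le T_*\le1$. In particular, $K_1\ge2M\ge K_0$.

Suppose that $T>t_\infty$. We claim that $\Lambda(t_j)\ge K_j^8$ for all $j$. This is true for $j=1$. If it is true for some $j$, then $\alpha\ge K_j^8$ on $[t_j,t_{j+1}]$ by \eqref{Lam}. The length of this interval is at least $3K_j^{-7}$, so Lemma \ref{l_layer} gives
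\[
\ln\frac{\Lambda(t_{j+1})}{\Lambda(t_j)}\ge\frac{c_1\gamma M}{6(1-\theta)}=\frac{c_1M}{6\theta}\ge8\ln2 .
\]
The claim follows. It contradicts the finiteness of $\Lambda(t_\infty)$, and therefore $T\le t_\infty\le T_*$.

Finally, \eqref{A} gives $\|\zeta\|_\rho\le C'A^{1/\gamma}$ on $[0,T)$, where $C'$ does not depend on $t$. Thus $H\le C'A^{1+1/\gamma}$. Since $H\to\infty$ by Lemma \ref{l_loc}, we conclude that $A\to\infty$. Theorem \ref{th_expl} is proved. \qed

\section{Absence of explosions}

\subsection{Formulation of the results on global regularity}

\begin{theorem}\label{th_stab}
Let $\rho$ be the weight \eqref{rho}. Then $M_-(\theta)=V_\rho$ in each of the following cases:
\[
\text{\rm(a)}\ \ \theta<0;\qquad
\text{\rm(b)}\ \ \theta\ge1+\frac1{2m+1};\qquad
\text{\rm(c)}\ \ \theta>1\text{ and }\sigma>0 .
\]
Furthermore, for every $\theta\ge1$ each solution satisfies $\|v(t)\|_0\le\|\omega_0\|_\rho\,\e^{-t}$ on $[0,T)$, and $M_-(\theta)$ contains all $\omega_0\in V_\rho$ that do not depend on $x_3$.
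\end{theorem}

Together with Theorem \ref{th_expl} and Remark \ref{r_npe} this gives the following.

\begin{cor}\label{cor}
{\rm(i)} Let $\sigma>0$ and $\theta\ne1$. Then $M_+(\theta)\ne\emptyset$ if $0\le\theta<1$, and $M_-(\theta)=V_\rho$ otherwise.

{\rm(ii)} For every weight \eqref{rho} and every $\theta\in\R$, the following are equivalent: $0\le\theta<1$; some solution independent of $x_3$ explodes; the kinetic energy of some solution becomes infinite in finite time.
\end{cor}

In the next theorem we consider \eqref{vel} in $\R^3$, with the splitting taken in $L_2$:
\[
\Phi(\omega)=\frac{\Psi(v)}{\|\omega\|^2_{L_2}},\qquad \Psi(v)=\int_{\R^3}(\omega,\nabla)v\cdot\omega\,dx .
\]

\begin{theorem}\label{th_axi}
Let $\theta>1$, and let $v_0$ be an axisymmetric divergence-free field of the Schwartz class in $\R^3$, with arbitrary swirl. Then the solution of \eqref{vel} with datum $v_0$ is global and belongs to $C([0,\infty);H^k(\R^3))$ for every $k$.
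\end{theorem}

For $\theta>1$ the coefficient $a$ in \eqref{red} becomes small when $\|\omega\|_\rho$ is large. A similar effect is built into Ladyzhenskaya's equations with solution-dependent viscosity \cite{L} and into the globally modified equations of \cite{CRK}. Here it results from the splitting itself. In the rest of the paper constants may depend on $\theta$, $\rho$ and the datum.

\subsection{Proof of the result for periodic solutions}

Let $\theta<0$ or $\theta\ge1$. Put
\[
\mu=1-1/\theta\ge0,\qquad L=E^{1-\mu}H^\mu .
\]
In the corresponding combination of the identities \eqref{id} the terms with $\Phi$ cancel, and by \eqref{cheb}
\begin{equation}\label{lyap}
(\ln L)'=-N_0-\mu(N-N_0)\le-N_0\le-1 .
\end{equation}
If $\theta<0$, then $\mu>1$ and $H\le L\le L(0)\e^{-t}$. This proves case (a).

From now on $\theta\ge1$, so that $0\le\mu<1$. Then $E\le L\le H$, and \eqref{lyap} gives the stated bound for $\|v\|_0$. Subtracting the identities \eqref{id}, we get $\theta\Phi\ge(\ln(H/E))'$. Since $H\ge E$, it follows that
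\begin{equation}\label{abound}
a(t)\le(H(0)/E(0))^{\mu}.
\end{equation}

\begin{lemma}\label{l_crit}
Let $\theta\ge1$. If $\int_0^T\|v\|_{L_6}^4dt<\infty$, then $\omega_0\in M_-(\theta)$. For solutions independent of $x_3$ it suffices to have this condition for $(v_1,v_2)$.
\end{lemma}

\begin{proof}
The nonlinear term of the first equation in \eqref{red} is $\theta(v,\nabla)w$. Multiply this equation by $-\Delta w$ and use $\|\nabla w\|_{L_3}\le C\|w\|_1^{1/2}\|w\|_2^{1/2}$. This gives
\[
\frac d{dt}\|w\|_1^2\le C\|v\|_{L_6}^4\|w\|_1^2 ,
\]
where only $(v_1,v_2)$ is needed if $\partial_3w=0$. Thus $\|\xi\|_0=\|w\|_1$ is bounded on $[0,T)$. By \eqref{abound} and Lemma \ref{l_an}, $\xi$ is bounded in an analytic norm on $[t_0,T)$. Hence $H=a\|\xi\|_\rho$ is bounded, and $T=\infty$.

The energy estimate for \eqref{red} gives $\|w(t)\|_0\le\|v_0\|_0\e^{-t}$. Together with the analytic bound this yields $H(t)\to0$. By \eqref{small} and \eqref{id}, for large $t$ we then have
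\[
H(t+s)\le H(t)\,\e^{-s+CH(t)},\qquad 0\le s\le1 .
\]
Iteration shows first that $H(t)\le C\e^{-t/2}$. Then $\sum_jH(j)<\infty$, and a second iteration gives $H(t)\le C\e^{-t}$.
\end{proof}

In cases (b) and (c) there is $l\ge0$ such that $\rho(r)\ge cr^l$ for $r\ge1$ and $\mu(l+1)\ge1/2$. Indeed, one can take $l=m$ in case (b) and any large $l$ in case (c). By interpolation $H\ge c\|v\|_{l+1}\ge cEN_0^{(l+1)/2}$, and so $L\ge cEN_0^{1/4}$. Now \eqref{lyap} gives
\[
\|v\|_1^4=E^4N_0^2\le CL^4N_0\le-CL^3L' .
\]
Hence $\int_0^T\|v\|_1^4dt\le CL(0)^4$, and Lemma \ref{l_crit} applies.

If the solution does not depend on $x_3$, then $\xi_3$ satisfies a transport-diffusion equation with a divergence-free drift, so that $\|\xi_3\|_0\le C\e^{-t}$. By \eqref{abound}, $\|(v_1,v_2)\|_{L_6}\le Ca\|\xi_3\|_0\le C\e^{-t}$, and Lemma \ref{l_crit} applies again. Theorem \ref{th_stab} is proved. \qed

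\begin{remark}\rm
In the undecided range $\sigma=0$, $1<\theta<1+1/(2m+1)$, the quantity $E^{1-\mu}H^\mu$ is still bounded. So if a solution explodes there, its velocity tends to zero in $L_2$ at the instant of explosion.
\end{remark}

\subsection{Proof of the result for axisymmetric solutions}

We use the variables of Chen, Fang and Zhang \cite{CFZ} and follow the form-boundedness argument of Lei and Zhang \cite{LZ}. The new point is that for $\theta>1$ the required bound on the swirl holds automatically near a possible explosion.

In this subsection $\|\cdot\|$ is the norm of $L_2(\R^3)$ and $H=\|\omega\|=\|\nabla v\|$. The proof of Lemma \ref{l_loc} holds in $\R^3$ with homogeneous Sobolev norms. The field $w$ is a strong solution of \eqref{red} with a continuous coefficient. It is axisymmetric by uniqueness, and it lies in $C([0,T);H^k)$ for all $k$ by the usual energy estimates.

Suppose that $T<\infty$. Then $H(t)\to\infty$, and we consider only $t$ close to $T$. The first identity in \eqref{id} gives $\int_0^t\Phi\,ds\ge\ln(H(t)/H(0))$, that is,
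\begin{equation}\label{asmall}
a\le CH^{1-\theta}.
\end{equation}
In cylindrical coordinates write $v=v_b+v_s$, where $v_b=v^re_r+v^ze_z$ and $v_s=v^\varphi e_\varphi$. These are the even and odd parts of $v$ under reflection in a plane containing the axis. So they are divergence-free, and their Sobolev seminorms do not exceed those of $v$. Put $g=|v^\varphi|$.

\begin{lemma}\label{l_form}
There is a function $\varepsilon(t)$, tending to $0$ as $t\to T$, such that
\[
\int_{\R^3}\Big(g^2+\frac gr\Big)f^2dx\le\varepsilon(t)^2\|f\|_{H^1}^2\qquad\text{for all }f\in H^1(\R^3).
\]
\end{lemma}

\begin{proof}
The function $\Gamma=rw^\varphi$ solves $\partial_t\Gamma+\theta(v_b,\nabla)\Gamma=(\Delta-\frac2r\partial_r)\Gamma$. It is therefore bounded by the maximum principle (see \cite[(1.3), (1.4)]{LZ}). By \eqref{asmall}, $g\le CH^{1-\theta}/r$. We also have $\|g/r\|+\|g\|_{L_6}\le CH$.

Apply H\"older's inequality and the embeddings $H^1(\R^2)\subset L_p(\R^2)$, $2\le p<\infty$, on each plane $z=\mathrm{const}$. For $0<\delta<1$ and $d>0$ this gives
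\[
\int_{r>d}\frac{f^2}{r^2}\,dx\le C_\delta d^{-\delta}\|f\|_{H^1}^2,\qquad
\int_{r<d}f^2dx\le Cd\,\|f\|_{H^1}^2 .
\]
Interpolating the second bound with $H^1\subset L_6$, we get
\[
\|f\|_{L_3(r<d)}^2\le Cd^{1/2}\|f\|_{H^1}^2,\qquad \|f\|_{L_4(r<d)}^2\le Cd^{1/4}\|f\|_{H^1}^2 .
\]
Use the pointwise bound for $g$ where $r>d$, and the integral bounds where $r<d$. We obtain the assertion with
\[
\varepsilon^2=C_\delta H^{1-\theta}d^{-\delta}+CH^2d^{1/2}+CHd^{1/4}.
\]
It remains to take $d=H^{-8}$ and $\delta<\min(1,(\theta-1)/8)$.
\end{proof}

Put $J=-\partial_zw^\varphi/r$, $\Omega=(\partial_zw^r-\partial_rw^z)/r$ and $U=w^r/r$. System (1.8) of \cite{LZ}, with the factor $\theta a$ in front of each quadratic term, takes the form
\begin{align*}
\partial_tJ+\theta(v_b,\nabla)J&=\Big(\Delta+\frac2r\partial_r\Big)J+\theta\curl v_s\cdot\nabla U,\\
\partial_t\Omega+\theta(v_b,\nabla)\Omega&=\Big(\Delta+\frac2r\partial_r\Big)\Omega-2\theta\frac{v^\varphi}rJ .
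\end{align*}
By \cite[Lemma 2.1]{LZ}, where the estimate is credited to Hou, Lei and Li and to Lei, smooth decaying axisymmetric divergence-free fields satisfy
\[
\|\nabla U\|\le C\|\Omega\|,\qquad\|\nabla^2U\|\le C\|\partial_z\Omega\| .
\]
Let $Q=\|J\|^2+\|\Omega\|^2$ and $D=\|\nabla J\|^2+\|\nabla\Omega\|^2$. Multiply the equations by $J$ and $\Omega$ and integrate. The terms with $\frac2r\partial_r$ give nonpositive contributions, and $\int J\curl v_s\cdot\nabla U\,dx=\int v_s\cdot(\nabla J\times\nabla U)\,dx$. By Lemma \ref{l_form},
\[
\frac12Q'+D\le\theta\|g\nabla U\|\,\|\nabla J\|+\theta\int\frac gr(J^2+\Omega^2)\,dx\le C\varepsilon(t)(Q+D).
\]
Hence $Q$ stays bounded as $t\to T$.

Finally, put $G=\|\nabla\omega\|$, so that $\frac12(H^2)'+G^2=\Psi(v)$. Expand the cubic form $\Psi(v_b+v_s)$. Since $a$ and $Q$ are bounded, the term without $v_s$ satisfies
\[
\Psi(v_b)=\int\frac{v^r}r(\omega^\varphi)^2dx=a\int v^r\,\Omega\,\omega^\varphi dx\le C\|v\|_{L_6}\|\omega\|_{L_3}\le CH^{3/2}G^{1/2}.
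\]
Each remaining term is the integral of a product of first derivatives of $v_s$, $u$ and $u'$, where $u,u'\in\{v_b,v_s\}$. Integrate by parts to remove the derivative from the first factor. By Lemma \ref{l_form} the term is at most
\[
C\big(\|g\nabla u\|\,\|\nabla^2u'\|+\|g\nabla u'\|\,\|\nabla^2u\|\big)\le C\varepsilon(t)(H+G)G .
\]
Young's inequality now gives $(H^2)'\le CH^2$ near $T$. This contradicts $H\to\infty$, and Theorem \ref{th_axi} is proved. \qed

\end{document}
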